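\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\allowdisplaybreaks

\title{Under-bagging Arbitrary Base Learners for Imbalanced Classification:\\ A Trichotomy for the Bag Size}
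\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how small the sub-samples (\textit{bags}) of an under-bagging ensemble can be when the base learner is arbitrary. Suppose that the Bayes classifier for the arithmetic mean (AM) of recalls lies in a class $\cH$, and allow quasi-polynomially many samples and bagging rounds. We prove that, for every margin exponent, the bag size needed for AM regret $\eps$ behaves in one of three ways. If $\cH$ has finite Littlestone dimension, polylogarithmic bags suffice, and under bounded noise so do bags of constant size with polynomially many rounds. If $\cH$ has finite VC dimension but infinite Littlestone dimension, as linear classifiers, decision trees and neural networks do, the bag size is $\eps^{-1+o(1)}$. If the VC dimension is infinite, no bag size suffices. In the middle case, bagging removes the whole polynomial cost of label noise. Yet whatever the base learner and the amount of data, $B$ bags of size $s$ cannot bring the regret below $1/(s\,\mathrm{polylog}\,B)$.
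\end{abstract}

\section{Introduction}\label{sec:intro}

When one class is much rarer than the other, a common remedy is \textit{under-bagging}: draw many balanced bags from the data, fit a base classifier to each of them, and average the results \cite{Breiman,Wallace}. The rounds can run in parallel, so the running time is governed by the size $s$ of a single bag. One would therefore like to make $s$ small and to compensate with the number $B$ of rounds.

Hang, Cai, Yang and Lin \cite{Hang} studied this trade for nearest neighbors. Suppose that there are $n$ minority examples and that the posterior is $\alpha$-H\"older on $[0,1]^d$ with $d>2\alpha$. With bags of size about $n^{d/(2\alpha+d)}$ and about $n/s$ rounds, they obtain the minimax rate for the AM measure up to logarithms. Such a bag has roughly one point in each ball of the optimal bandwidth. Thus the bag resolves the geometry of the problem, and the rounds average out the noise. Their paper ends by naming support vector machines, decision trees and neural networks as the next base classifiers to be understood.

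In this study, we ask how far rounds can replace bag size in general. We fix a class $\cH$ that contains the Bayes classifier and optimize over \textit{all} base learners. A lower bound is then a limitation of bagging itself, which no change to the fitting procedure can repair. The answer is governed by the Littlestone dimension, the parameter that also characterizes online learning \cite{Littlestone} and private learning \cite{ALMM,BLM}.

Our contributions are the following.

\textit{(i)} For every VC class we construct a base learner whose ensemble has AM regret $s^{-1+o(1)}$, using polynomially many rounds and samples and no margin condition. A single bag can only guarantee $s^{-1/2}$. So the division of labor found for nearest neighbors is available in every VC model: the ensemble reaches the rate that one bag would have without noise.

\textit{(ii)} If the Littlestone dimension is infinite, this is the limit. Every base learner has regret at least $1/(s\,\mathrm{polylog}\,B)$, for all sample sizes and already under bounded noise. The bound applies to every model that contains decision stumps, and hence to the three families named in \cite{Hang}.

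\textit{(iii)} If the Littlestone dimension is finite, there is no such limit. Under bounded noise, bags of a fixed size give regret that is polynomially small in $B$ and $n$. Under arbitrary noise, bags of size $\mathrm{polylog}(1/\eps)$ give regret $\eps$.

Section \ref{sec:prelim} fixes notation and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:results} states the results and relates them to earlier work. Section \ref{sec:error} reduces them to five propositions, and Section \ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The feature space $\cX$ is countable, for example $\mathbb{Q}^d$. This avoids questions of measurability, and no constant depends on $\cX$. We write $[N]=\{1,\ldots,N\}$, and $\#T$ for the cardinality of $T$. Throughout, $\cH$ is a nonempty set of functions $\cX\to\{-1,+1\}$.

Consider a complete binary tree with a point of $\cX$ at each internal node, whose two outgoing edges carry the labels $-1$ and $+1$. The tree is shattered if the labels along each root-to-leaf path agree with some $h\in\cH$. The \textit{Littlestone dimension} $\Ldim(\cH)$ is the supremum of the depths of shattered trees. It is at least the VC dimension $\VC(\cH)$. The class \textit{contains $N$ thresholds} if there are $x_1,\ldots,x_N\in\cX$ and $h_1,\ldots,h_N\in\cH$ with $h_i(x_j)=+1$ exactly when $i\le j$. We use the following known facts.

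\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(i)] (\cite{Shelah}; see \cite[Theorem 3]{ALMM}) $\Ldim(\cH)=\infty$ if and only if $\cH$ contains $N$ thresholds for every $N$.
\item[(ii)] (\cite{Littlestone}) If $\Ldim(\cH)=d<\infty$, some deterministic online predictor makes at most $d$ mistakes on every sequence labeled by a member of $\cH$.
\item[(iii)] (\cite{Assouad,BEHW}) Let $\VC(\cH)=d<\infty$. Then $\cH$ has at most $(\ell+1)^d$ restrictions to any $\ell$ points, and any $N$ members of $\cH$ cut $\cX$ into at most $(N+1)^{2^{d+1}}$ cells. If $g\in\cH$ is chosen to agree with a fixed $h\in\cH$ on $\ell$ independent points with law $\mu$, then $\E\,\mu(g\ne h)\le C(d)\log(2\ell)/\ell$.
\end{enumerate}
\end{lemma}

\subsection{Imbalanced Classification}

A problem is a pair $P=(P_+,P_-)$ of class-conditional distributions on $\cX$. The data are $n_+$ points from $P_+$ and $n_-$ points from $P_-$, all independent. We put $n=\min\{n_+,n_-\}$ and place no restriction on the imbalance. Define
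\[
\mu=(P_++P_-)/2,\qquad m=(P_+-P_-)/2,\qquad \nu=|m|\le\mu .
\]
Under the \textit{balanced} distribution $P^w$, the label $Y$ is uniform on $\{-1,+1\}$ and $X\sim P_Y$. Then $X\sim\mu$ and $\E[Yf(X)]=\int f\,dm$. The AM measure of a classifier $f$ is
\[
r_{\mathrm{AM}}(f)=\tfrac12P_+(f=+1)+\tfrac12P_-(f=-1)=\tfrac12+\tfrac12\int f\,dm .
\]
Hence $h$ is a Bayes classifier if and only if $h\,m=\nu$, and the \textit{AM regret} is
\[
\mathfrak{R}_{\mathrm{AM}}(f)=r_{\mathrm{AM}}(h)-r_{\mathrm{AM}}(f)=\nu(f\ne h).
\]

\section{Main Algorithm}\label{sec:alg}

\subsection{Under-bagging an Arbitrary Base Learner}

A \textit{base learner of resolution $k$} is a possibly randomized map that takes a finite multiset of labeled examples to a score function $\cX\to[-1,1]\cap k^{-1}\mathbb{Z}$. It may depend on $\cH$, on the sample sizes and on all parameters. Its output need not resemble a member of $\cH$, and its running time is unrestricted.

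\begin{algorithm}[h]
\caption{Under-bagging}\label{alg:ub}
\KwIn{The data; a base learner; integers $1\le s\le n$ and $B\ge1$.}
\For{$b=1,\ldots,B$, independently}{
Form a bag by accepting each example of class $y$ independently with probability $s/n_y$\;
Run the base learner on the bag, with fresh randomness, to get a score function $W_b$\;
}
\KwOut{$\widehat f(x)=\operatorname{sign}\sum_{b=1}^B W_b(x)$, with ties broken by a fair coin.}
\end{algorithm}

The sampling rule is that of \cite{Hang}, except that our $s$ is the expected number of examples per class. Majority voting has $k=1$. The under-bagging $k$-NN classifier of \cite{Hang} has resolution $k$, since its score is an average of $k$ labels. Averaging posterior estimates with $j$ binary digits has resolution $2^j$.

\subsection{Base Learners Generated by Kernels}\label{sec:kernel}

All our base learners have the following form.

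\begin{definition}
A real function $F$ of $P$ is a \textit{functional of order $\ell$} if $F=\E\,a(Z_1,\ldots,Z_\ell)$, where the $Z_i$ are independent with law $P^w$, and the kernel $a$ takes values in $[-1,1]$ and does not depend on $P$.
\end{definition}

A functional and its kernel may depend on parameters, such as a test point $x$. Three rules follow from the definition. Orders add under products. A linear combination whose coefficients have absolute sum at most one has the largest order of its terms. Integrating a parameter against $\mu$ or $m$ raises the order by one.

A functional $F(x)$ of order $\ell\le s$ with kernel $a_x$ generates a base learner of resolution one. If the bag has fewer than $\ell$ examples of some class, the score is zero. Otherwise, draw $X_1^y,\ldots,X_\ell^y$ without replacement from class $y$ of the bag, for both $y$. Draw independent uniform signs $Y_i$ and put $Z_i=(X_i^{Y_i},Y_i)$. The score at $x$ is a random sign with mean $a_x(Z_1,\ldots,Z_\ell)$.

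\section{Theoretical Results and Statements}\label{sec:results}

For $\gamma\in[0,1)$, let $\cP_\gamma$ be the set of problems that satisfy the following conditions.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[\textbf{(i)}] \textbf{[Model]} Some $h\in\cH$ is a Bayes classifier.
\item[\textbf{(ii)}] \textbf{[Margin]} $\nu\ge\gamma\mu$.
\end{enumerate}
\end{assumption}

From now on $h$ denotes such a Bayes classifier. The density $d\nu/d\mu$ is the gap between the two balanced posterior probabilities. So $\gamma>0$ means \textit{bounded noise}, and $\gamma=0$ means no margin condition. The margin condition of \cite{Hang} asks that this gap be at most $t$ with probability at most $c_\beta t^\beta$. For $c_\beta>1$, using it in place of (ii) gives a model that lies between $\cP_\gamma$, with $\gamma=c_\beta^{-1/\beta}$, and $\cP_0$. Our lower bound and our upper bounds for $\cP_0$ therefore hold for every exponent $\beta$.

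We study the best guarantee that Algorithm \ref{alg:ub} can give,
\[
\fM_\gamma(s,B,k)=\inf\ \sup_{P\in\cP_\gamma}\E\,\mathfrak{R}_{\mathrm{AM}}(\widehat f),
\]
where the infimum is over all base learners of resolution $k$. The dependence on $\cH$ and $n_\pm$ is left implicit.

\subsection{Results on Convergence Rates for VC Classes}

\begin{theorem}\label{thm:vc}
Let $\VC(\cH)<\infty$. There is a constant $C$, depending only on $\VC(\cH)$, such that whenever $\min\{B,n\}\ge s^C$,
\[
\fM_0(s,B,1)\le s^{-1}\exp\bigl(C\sqrt{\log s}\bigr).
\]
\end{theorem}

The exponent of $s$ cannot be improved when the Littlestone dimension is infinite.

\begin{theorem}\label{thm:lower}
Let $\Ldim(\cH)=\infty$. There is an absolute constant $c>0$ such that for all $\gamma\in[0,1)$, all $s,B,k\ge1$ and all $n_+,n_-\ge s$,
\[
\fM_\gamma(s,B,k)\ge\frac{c\,(1-\gamma)}{s\,\log^{14}(2Bk)} .
\]
\end{theorem}

\subsection{Results on Convergence Rates for Littlestone Classes}

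\begin{theorem}\label{thm:little}
Let $\Ldim(\cH)<\infty$ and $0<\eps\le1/4$.
\begin{enumerate}
\item[(i)] For $\gamma>0$ there are $s_0$ and $C$, depending only on $\cH$ and $\gamma$, such that $\fM_\gamma(s,B,1)\le\eps$ whenever $s\ge s_0$ and $\min\{B,n\}\ge\eps^{-C}$.
\item[(ii)] There is $C$, depending only on $\cH$, such that $\fM_0(s,B,1)\le\eps$ whenever $s\ge\log^C(1/\eps)$ and $\min\{B,n\}\ge\exp(\log^C(1/\eps))$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:little}(i) give a characterization. Under bounded noise, \textit{bags of a fixed size can achieve a polynomial rate if and only if the Littlestone dimension is finite}. More generally, the three theorems classify all models.

\begin{theorem}[Trichotomy]\label{thm:tri}
Fix $\cH$, $\gamma\in[0,1)$ and a sufficiently large constant $a=a(\cH)$. Let $s^*(\eps)$ be the least $s$ such that $\fM_\gamma(s,B,k)\le\eps$ for some $B$, $k$ and sample sizes with $B,k,n\le\exp(\log^a(1/\eps))$. As $\eps\to0$,
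\[
s^*(\eps)=
\begin{cases}
O(\log^{C}(1/\eps)), \text{ and } O(1) \text{ when } \gamma>0, & \text{if } \Ldim(\cH)<\infty,\\
\eps^{-1+o(1)}, & \text{if } \VC(\cH)<\infty=\Ldim(\cH),\\
\infty, & \text{if } \VC(\cH)=\infty.
\end{cases}
\]
\end{theorem}

\subsection{Comments and Discussions}

\subsubsection{Comments on the Three Cases}

The first case contains the finite classes and the zero sets of polynomials of bounded degree on $\mathbb{Q}^d$. By closure under Boolean operations \cite{ABMS}, it also contains trees of bounded size whose tests are $x_i=v$, even if each of the $d$ features has infinitely many levels. With tests $x_i\le v$ on $\mathbb{Q}^d$, the same trees belong to the second case. So do linear classifiers and ReLU networks of a fixed architecture.

Some noise is needed in Theorem \ref{thm:lower}. For noise-free thresholds, let a bag vote $+1$ at $x$ if it has a positive example at or to the left of $x$, vote $-1$ if it has a negative example at or to the right of $x$, and abstain otherwise. No vote is ever wrong, so even $s=1$ is consistent as $B,n\to\infty$.

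\subsubsection{Comparison with Previous Work}

The work closest to ours is \cite{Hang}. Like the earlier analyses of bagged nearest neighbors \cite{BCG,HS}, and like those of under-sampled forests \cite{Mayala} and averaged kernel ridge regression \cite{ZDW}, it treats a specified kind of base learner. For general VC classes without noise, bagging \cite{Larsen} and majorities of three \cite{AHLZ,RZ} are optimal learners, but their sub-samples contain a constant fraction of the data. The papers \cite{ASP,CHH} quantify the role of the minority sample size, with no constraint on how the data are processed. To our knowledge, the bag size has not previously been characterized over all base learners.

One round can be viewed as a statistical query on several examples, as in \cite{BKW}. Lower bounds for non-adaptive queries are given in \cite{DF}. Here the query may depend on the test point, and the answers are only added. Our proofs do not pass through privacy, although the same dimension appears in \cite{ALMM,BLM}.

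Several tools are borrowed. The repeated doubling in Theorem \ref{thm:lower} follows Beigel's lower bound on the weights of perceptrons \cite{Beigel}, and uses symmetrization and Markov's inequality as in \cite{MP,NS}. Theorem \ref{thm:vc} uses a kernel with polynomial decay, as in \cite{DGK}, and an inequality of the type introduced by Stone \cite{Stone}. The rank and the generic sign in Theorem \ref{thm:little} come from stability theory \cite{MS,Shelah}. Its polynomial for comparing signs is Newman's \cite{Newman}, used in the manner of \cite{BRS}.

\subsubsection{Comments on Complexity}

Under bounded noise, empirical risk minimization over a VC class on the balanced data has regret $O(\log n/n)$ \cite{MN}. Suppose that $\Ldim(\cH)=\infty$ and that $B$ and $k$ are polynomial in $n$. By Theorem \ref{thm:lower}, matching this rate requires $s\ge n/\mathrm{polylog}\,n$. In this setting the polynomial reduction in bag size that \cite{Hang} obtains for nearest neighbors is impossible for linear classifiers, trees and networks, whatever base learner is used.

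Our upper bounds optimize the bag size only. Their exponents $C$ are large, and we do not claim minimax optimality in $n$ or computational efficiency.

\section{Error Analysis}\label{sec:error}

For the base learners of Section \ref{sec:kernel}, the regret splits into an approximation error, a bagging error and a sample error.

\begin{proposition}\label{prop:reduce}
Let $F(x)$ have order $\ell\le s$, and let $\lambda>0$. Under-bagging the base learner generated by $F$ gives
\[
\E\,\mathfrak{R}_{\mathrm{AM}}(\widehat f)\le\nu\{x:h(x)F(x)<\lambda\}+\frac{16}{\lambda^2B}+\frac{32\,\ell}{\lambda^2n}.
\]
\end{proposition}

It therefore suffices to find a functional of low order that has the sign of $h$, with some margin $\lambda$, on most of the space.

\subsection{Analysis for VC Classes}\label{sec:errvc}

We average labels locally, in a pseudo-metric defined by $\cH$ and $\mu$. Let $d=\VC(\cH)$. By Lemma \ref{lem:known}(iii) there is $C_1=C_1(d)$ such that, for $s\ge2$, any $s^{d+1}$ members of $\cH$ cut $\cX$ into at most $s^{C_1}$ cells. Put
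\[
\lambda=s^{-C_1-1},\qquad p=\bigl\lceil\sqrt{\log_2(8/\lambda)}\,\bigr\rceil,\qquad q=2^{p+1},\qquad \ell=\lfloor(s-1)/(pq)\rfloor,
\]
and let $s$ be large enough that $\ell\ge1$. For each $z\in\cX^\ell$, fix a set $\cH_z\subset\cH$ with one representative of each restriction of $\cH$ to $z$. Define
\[
\Delta(x,x')=\PP_{z\sim\mu^\ell}\bigl(g(x)\ne g(x')\text{ for some }g\in\cH_z\bigr),
\qquad
\phi(u)=\Bigl(\frac1q\sum_{i=0}^{q-1}(1-u)^i\Bigr)^p .
\]
Since $1-\Delta(x,x')$ has order $\ell$, the functional $F(x)=\int\phi(\Delta(x,x'))\,dm(x')$ has order $\ell pq+1\le s$.

\begin{proposition}\label{prop:vc}
For every $P\in\cP_0$, we have $\nu\{hF<\lambda/2\}\le s^{-1}\exp(C\sqrt{\log s})$ with $C=C(d)$.
\end{proposition}

\subsection{Analysis for the Lower Bound}\label{sec:errlow}

Suppose that $\cH$ contains $N+2$ thresholds, and identify their points with $0,1,\ldots,N+1$. We call $0$ the \textit{anchor} of class $-1$, and $N+1$ the anchor of class $+1$. A \textit{site} is a pair $c=(z,y)\in[N]\times\{-1,+1\}$, and we put $n_c=n_y$. For a vector $Q$ indexed by sites, let $\|Q\|=\sum_c|Q(c)|$.

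A vector $Q\ge0$ with $\|Q\|\le1$ describes a pair of distributions: class $y$ has mass $Q(z,y)$ at $z$ and its remaining mass at its anchor. If every $n_cQ(c)$ is an integer, this pair is the empirical distribution of a sample, and we call $Q$ a \textit{data set}. Fix a base learner. Let $W_{Q,x}$ be the random score at $x$ of one round on the data set $Q$, and let $S_{Q,x}$ be the sum of $B$ independent copies of it.

The next proposition says that if a small change of the data moves the sum noticeably, then repeating the change polylogarithmically many times makes the sum twice as large.

\begin{proposition}\label{prop:double}
Let $J=\lceil\log_2(2Bk)\rceil$ and $K=C_2J^2$, where $C_2$ is a sufficiently large absolute integer. Let $Q,Q'$ be data sets with $\|Q\|+K\|Q'-Q\|\le1/s$. Suppose that for some point $x$, sign $y$, and real numbers $a$ and $\tau>0$,
\begin{equation}\label{eq:move}
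\PP(yS_{Q,x}\le a)-\PP(yS_{Q',x}<a+\tau)\ge1/32 .
\end{equation}
Then $\PP(|S_{\widetilde Q,x}|\ge2\tau)\ge1/8$ for at least one data set $\widetilde Q$ in the list
\begin{equation}\label{eq:lines}
Q+t\,(Q'-Q)_+,\qquad Q'+t\,(Q-Q')_+,\qquad t=0,1,\ldots,K .
\end{equation}
\end{proposition}

We apply this $J$ times. After each step, the points already used are turned into label noise by adding mass of the opposite class, and the thresholds supply a fresh interval on which the vote can be forced to change again. As the sum never exceeds $B$, the ensemble must fail at some step.

\subsection{Analysis for Littlestone Classes}\label{sec:errlit}

Let $\Ldim(\cH)<\infty$. For nonempty $A\subset\cX$, let $\rk(A)$ be the Littlestone dimension of the dual class $\{g\mapsto g(x):x\in A\}$ on the domain $\cH$. Put $\rk(\emptyset)=-1$. Containing $N$ thresholds is symmetric in points and functions, after reversing both orders. So $r=\rk(\cX)$ is finite by Lemma \ref{lem:known}(i).

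For $A\ne\emptyset$ and $g\in\cH$, the sets $A\cap\{g=+1\}$ and $A\cap\{g=-1\}$ cannot both have rank $\rk(A)$, since joining their trees at the root $g$ would give a deeper tree. Fix a \textit{generic sign} $\sigma_A(g)$ such that the \textit{thin part}
\[
A[g]=\{x\in A:g(x)\ne\sigma_A(g)\}
\]
has rank less than $\rk(A)$. For $A=\emptyset$ take $\sigma_A(g)=+1$.

If a nonempty finite set $I$ lies in some thin part of $A$, fix one such thin part $C_A(I)$. In all other cases put $C_A(I)=\emptyset$. Define
\[
\cl_A(z_1,\ldots,z_j)=\bigcup_{I\subset\{z_1,\ldots,z_j\}}C_A(I).
\]
A sequence is \textit{free in $A$} if $z_j\in A\setminus\cl_A(z_1,\ldots,z_{j-1})$ for every $j$. Freeness can be checked without labels, so it is unaffected by noise.

\begin{lemma}\label{lem:free}
There is an integer $t=t(\cH)\ge1$ such that every thin part of a set $A$ contains at most $t$ terms of any sequence that is free in $A$.
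\end{lemma}

Thus $h$ equals $\sigma_A(h)$ on nearly all of a long free sequence. Fix a length $L>t$ and put
\[
U(A)=\nu^L\{z\in\cX^L:z\text{ is free in }A\}.
\]

\subsubsection{Estimating the Generic Sign}

\begin{definition}
Let $0<u\le1/4$. A \textit{$u$-reader} for $\cP_\gamma$ of order $\ell$ and strength $\lambda\in(0,1]$ is a family of functionals $R_A$, $A\subset\cX$, of order $\ell$ such that for all $P\in\cP_\gamma$ and all $A$,
\begin{equation}\label{eq:reader}
\sigma_A(h)\,R_A\ge\lambda\bigl(\eins\{U(A)\ge u\}-u^2\bigr).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:reader}
Let $0<u\le1/4$.
\begin{enumerate}
\item[(i)] If $\gamma>0$ and $L=\lceil4t/\gamma\rceil$, there is a $u$-reader for $\cP_\gamma$ of order $L$ and strength $\gamma u/2$.
\item[(ii)] If $L=t\,2^{2t+1}+1$, there is a $u$-reader for $\cP_0$ of order at most $\log^C(1/u)$ and strength at least $\exp(-\log^C(1/u))$, where $C=C(\cH)$.
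\end{enumerate}
\end{proposition}

\subsubsection{Bounding the Approximation Error Term}

A \textit{random child} of $A$ is the set $C_A(\{z_i:i\in I\})$, where $z\sim\mu^L$ and $I$ is a uniformly random subset of $[L]$. Let $\bA_0=\cX$, and let $\bA_{j+1}$ be a random child of $\bA_j$, drawn with fresh randomness. The rank drops at each step until the set is empty, so $\bA_{r+1}=\emptyset$. Each $\bA_j$ votes for its generic sign at its own points, and deeper sets get much larger weights.

\begin{proposition}\label{prop:assemble}
There is a constant $\kappa=\kappa(L,r)\ge1$ with the following property. Let $\tau_{-1}=\eps\in(0,1/4]$. For $j=0,\ldots,r$, put $u_j=\tau_{j-1}^\kappa$, let $R^j$ be a $u_j$-reader for $\cP_\gamma$ of order $\ell_j$ and strength $\lambda_j$, and put $\tau_j=u_j^2\lambda_j$. Then
\[
F(x)=\frac{\tau_r}{r+1}\sum_{j=0}^r\frac1{\tau_j}\,\E\bigl[\eins\{x\in\bA_j\}\,R^j_{\bA_j}\bigr]
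\]
has order $Lr+\max_j\ell_j$, and $\nu\{hF<\tau_r/(r+1)\}\le(r+2)\eps$ for every $P\in\cP_\gamma$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:reduce}]
A binomial variable with integer mean $s$ has median $s$. So the bag has at least $\ell$ examples of each class with some probability $q\ge1/4$. Given the data, the mean score at $x$ is $qT$, where $T$ is a two-sample U-statistic on $\ell$ points of each class with $\E T=F(x)$. It is an average of means of $\lfloor n/\ell\rfloor$ independent terms in $[-1,1]$ \cite{Hoeffding}. Hence its variance is at most $1/\lfloor n/\ell\rfloor\le2\ell/n$.

The average of the $B$ scores therefore has mean $qF(x)$ and variance at most $1/B+2\ell/n$. If $h(x)F(x)\ge\lambda$, Chebyshev's inequality bounds the probability of an error at $x$ by $16\lambda^{-2}(1/B+2\ell/n)$. Integrate against $\nu$.
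\end{proof}

\subsection{Proofs Related to Section \ref{sec:errvc}}

\begin{proof}[Proof of Proposition \ref{prop:vc}]
The function $\Delta$ is symmetric and satisfies the triangle inequality. On $[0,1]$, the function $\phi^{1/p}$ is nonincreasing and $u\,\phi(u)^{1/p}=(1-(1-u)^q)/q$ is nondecreasing. Therefore
\begin{equation}\label{eq:phi}
\phi(u')\ge2^{-p}\phi(u)\ \text{ if }u'\le2u,
\qquad
\phi(u)\le(2/q)^p\le\lambda/8\ \text{ if }u\ge1/2 .
\end{equation}
Write $\Phi(x,x')=\phi(\Delta(x,x'))$, $D(x)=\int\Phi(x,x')\,d\nu(x')$ and $G=\{D\ge\lambda\}$.

\textit{Step 1: $G$ carries almost all of $\nu$.} We have $\Phi\ge(1-\Delta)^{pq}$. The right-hand side is the probability that two points share a cell of the partition generated by $pq$ independent copies of $\cH_z$. These copies contain at most $pq(\ell+1)^d\le s^{d+1}$ functions, so there are at most $s^{C_1}$ cells. By Cauchy--Schwarz,
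\[
\lambda\,\nu(G^c)\ge\int_{G^c}D\,d\nu\ge\E\sum_{\text{cells }A}\nu(A\cap G^c)^2\ge s^{-C_1}\nu(G^c)^2 .
\]
Hence $\nu(G^c)\le1/s$.

\textit{Step 2: no point has much influence.} Fix $x'$ and put $v(x)=\nu\{z:\Delta(z,x')\le\Delta(x,x')\}$. Every $z$ in this ball has $\Delta(x,z)\le2\Delta(x,x')$, so \eqref{eq:phi} gives $D(x)\ge2^{-p}\Phi(x,x')v(x)$. The balls are nested, so $\nu\{v\le w\}\le w$ for all $w\ge0$. It follows that
\begin{equation}\label{eq:stone}
\int_G\frac{\Phi(x,x')}{D(x)}\,d\nu(x)\le2^p\int\frac{d\nu}{\max\{v,\lambda\}}\le2^p\bigl(1+\log(1/\lambda)\bigr)=:\Lambda .
\end{equation}

\textit{Step 3: the sign of $F$.} Let $g_z\in\cH_z$ agree with $h$ on $z$, and put $E=\{x:\PP_z(g_z(x)\ne h(x))>1/4\}$. Lemma \ref{lem:known}(iii) gives $\nu(E)\le4C(d)\log(2\ell)/\ell$. If $x,x'\notin E$ and $h(x)\ne h(x')$, then $g_z$ separates $x$ from $x'$ with probability at least $1/2$, so $\Phi(x,x')\le\lambda/8$.

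Let $E'$ be the set of $x\in G$ with $\int_E\Phi(x,x')\,d\nu(x')>D(x)/8$. Integrating \eqref{eq:stone} over $x'\in E$ shows that $\nu(E')\le8\Lambda\nu(E)$. For $x\in G\setminus(E\cup E')$,
\[
h(x)F(x)=D(x)-2\int_{\{h\ne h(x)\}}\Phi(x,x')\,d\nu(x')\ge D(x)-\frac{D(x)}4-\frac\lambda4\ge\frac\lambda2 .
\]
So $\nu\{hF<\lambda/2\}\le1/s+(1+8\Lambda)\nu(E)$. Since $p=O(\sqrt{\log s})$, both $\Lambda$ and $s/\ell$ are $\exp(O(\sqrt{\log s}))$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vc}]
For $s$ below a constant depending on $d$, the bound is at least one if $C$ is large. Otherwise combine Propositions \ref{prop:reduce} and \ref{prop:vc}, with margin $\lambda/2$. The bagging and sample errors together are at most $192\,s^{2C_1+3}/\min\{B,n\}$, which is at most $1/s$ for large $C$.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:errlow}}

The first lemma uses the fact that a bag meets a set of mass $1/s$ in only a few examples.

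\begin{lemma}\label{lem:markov}
Let $D\ge1$ and $K\ge2D^2$ be integers, and let $Q,V$ be data sets with $\|Q\|+K\|V\|\le1/s$. Let $|\psi|\le1$ and $f(t)=\E\,\psi(W_{Q+tV,x})$ for $t=0,\ldots,K$. Then
\[
|f(1)-f(0)|\le\frac{4D^2}K\max_t|f(t)|+4\cdot2^{-D}.
\]
\end{lemma}

\begin{proof}
Among the anchor examples of $Q$, choose $K$ disjoint blocks, each with $n_y\sum_zV(z,y)$ examples of class $y$. There are enough anchor examples because $\|Q\|+K\|V\|\le1$. To \textit{switch} a block is to move its examples to the sites prescribed by $V$. Switching any $t$ blocks produces $Q+tV$.

The acceptance probabilities of all examples in the blocks add up to $sK\|V\|\le1$. So more than $D$ of them are accepted with probability at most $1/(D+1)!\le2^{-D}$. For any accepted set with at most $D$ such examples, the conditional mean of $\psi(W)$ depends on at most $D$ switches. Hence $\E\,\psi(W)$ is uniformly within $2^{-D}$ of a multilinear polynomial of degree at most $D$ in the switch indicators. Averaging over all choices of $t$ switched blocks turns a monomial of degree $i$ into $\binom ti/\binom Ki$. We obtain a polynomial $g$ of degree at most $D$ with $|g(t)-f(t)|\le2^{-D}$ for $t=0,\ldots,K$.

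Let $M=\max_t|f(t)|+2^{-D}$ and $M'=\max_{[0,K]}|g'|$. Then $|g|\le M+M'/2$ on $[0,K]$. Markov's inequality for polynomials gives $M'\le(2D^2/K)(M+M'/2)$, so $M'\le4D^2M/K$. Finally, $|f(1)-f(0)|\le M'+2\cdot2^{-D}$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $S$ be the sum of $B$ independent copies of a real random variable $W$, and suppose that $\PP(|S|\ge2)\le1/8$. If $\psi(0)=0$ and $|\psi|,|\psi'|,|\psi''|\le1$, then $|\E\,\psi(W)|\le C_0/B$ for an absolute constant $C_0$.
\end{lemma}

\begin{proof}
Let $\chi(\xi)=\E e^{i\xi W}$. For $|\xi|\le1/8$ we have $|1-\chi(\xi)^B|\le2|\xi|+1/4\le1/2$. On this interval $\chi$ has a continuous logarithm that vanishes at $0$, and $B\log\chi$ is the principal logarithm of $\chi^B$. So $|\log\chi|\le1/B$. Since $\operatorname{Re}\log\chi\le0$, this gives $|1-\chi|\le1/B$.

The imaginary part at $\xi=1/8$ gives $|\E\sin(W/8)|\le1/B$. Averaging the real part over $\xi\in[0,1/8]$ gives $\E\min\{W^2,1\}\le C/B$. It remains to note that $|\psi(w)-8\psi'(0)\sin(w/8)|\le C\min\{w^2,1\}$.
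\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:double}]
Fix a nonincreasing $C^2$ function $\varphi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $|\varphi'|,|\varphi''|\le8$. By \eqref{eq:move},
\[
\E\,\varphi\bigl((yS_{Q,x}-a)/\tau\bigr)-\E\,\varphi\bigl((yS_{Q',x}-a)/\tau\bigr)\ge1/32 .
\]
Replace the $B$ summands one at a time. Some replacement accounts for at least $1/(32B)$ of this difference. Conditioning on the other summands, we find $u\in\mathbb{R}$ such that $\psi(w)=(\varphi(u+yw)-\varphi(u))/8$ satisfies
\[
\E\,\psi(W_{Q,x}/\tau)-\E\,\psi(W_{Q',x}/\tau)\ge1/(256B).
\]
Suppose that the conclusion fails. By Lemma \ref{lem:small}, $|\E\,\psi(W_{\widetilde Q,x}/\tau)|\le C_0/B$ for every $\widetilde Q$ in \eqref{eq:lines}. The two families in \eqref{eq:lines} start at $Q$ and $Q'$ and coincide at $t=1$. Apply Lemma \ref{lem:markov} to each of them, with $D=J+12\le13J$. This gives
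\[
\frac1{256B}\le\frac{8D^2C_0}{KB}+8\cdot2^{-D}\le\frac{1352\,C_0}{C_2B}+\frac1{1024B},
\]
which is false for large $C_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $J$ and $K$ from Proposition \ref{prop:double}, and put
\[
\Gamma=\frac{1+\gamma}{1-\gamma},\qquad R=6400K^2J^3,\qquad e_2=\frac1{Rs},\qquad e_1=\frac{e_2}{2\Gamma R}.
\]
Then $e_1\ge c(1-\gamma)/(sJ^{14})$. Suppose that some base learner has expected regret at most $e_1/1024$ for every $P\in\cP_\gamma$. We derive a contradiction.

Let $\Lambda=16(K+1)(n_++n_-+1)$ and $N=\Lambda^J$. By Lemma \ref{lem:known}(i), the setting of Section \ref{sec:errlow} is available. For a nonempty set $T\subset[N]$ of test points, let
\[
\cC_1=\{(z,+1):z\le\max T\}\cup\{(z,-1):z\ge\min T\},
\]
and let $\cC_2$ be the set of all sites. The sites in $\cC_1$ are those whose label may disagree with a threshold placed at $T$. For a set $\cC$ of sites, write
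\[
\|Q\|_{\cC}=\sum_{c\in\cC}|Q(c)|,\qquad \pi_{\cC}(Q)=\sum_{c\in\cC:\,Q(c)>0}1/n_c .
\]
For $j=0,\ldots,J$ we construct a data set $Q$ and a set $T$ with the following properties.
\begin{enumerate}
\item[(a)] $\#T\ge\Lambda^{J-j}$, and $Q(z,\pm1)=0$ for $\min T\le z\le\max T$.
\item[(b)] $\|Q\|_{\cC_i}\le jRe_i/J$ and $\pi_{\cC_i}(Q)\le16je_i$ for $i=1,2$.
\item[(c)] If $j\ge1$, then $\PP(|S_{Q,x}|\ge2^j/k)\ge1/8$ for all $x\in T$.
\end{enumerate}
At $j=J$, property (c) is impossible, because $|S_{Q,x}|\le B<2^J/k$. For $j=0$ take $Q=0$ and $T=[N]$. Now let $(Q,T)$ be given for some $j<J$.

\textit{Step 1: a problem that forces the vote to change.} Let $\tau=2^j/k$. Put $a=0$ if $j=0$, and $a=-\tau$ otherwise. For each $x\in T$ there is a sign $y$ with
\begin{equation}\label{eq:before}
\PP(yS_{Q,x}\le a)\ge1/16 .
\end{equation}
Fix a sign $y$ that works on a set $T'\subset T$ with $\#T'\ge\#T/2$.

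Let $G$ spread mass $e_1$ uniformly over $T'\times\{y\}$, and in addition put mass $\Gamma Q(z,y')$ on $(z,-y')$ for every $(z,y')\in\cC_1$. By (a), the additional mass lies outside $\cC_1$. So $\|G\|_{\cC_1}=e_1$ and $\|G\|\le e_1+\Gamma Re_1\le e_2$. Moreover $\|Q+G\|\le Re_2\le1$, so $Q+G$ describes a problem $P$.

To the left of $\min T$ we have $P_-\ge\Gamma P_+$, and to the right of $\max T$ we have $P_+\ge\Gamma P_-$. In between, only class $y$ has mass. Thus a threshold is a Bayes classifier and $P\in\cP_\gamma$.

\textit{Step 2: a typical sample.} Let $Q'$ be the random data set drawn from $P$. The count $n_cQ'(c)$ is the sum of a $\mathrm{Bin}(n_c,Q(c))$ variable and a $\mathrm{Bin}(n_c,G(c))$ variable. Hence $\E|Q'(c)-Q(c)|\le\sqrt{Q(c)/n_c}+G(c)$. By Cauchy--Schwarz and (b),
\[
\E\|Q'-Q\|_{\cC_i}\le\sqrt{\|Q\|_{\cC_i}\,\pi_{\cC_i}(Q)}+e_i\le5\sqrt{RJ}\,e_i=\frac{Re_i}{16KJ}.
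\]
If $Q(c)=0$, then $\PP(Q'(c)>0)\le n_cG(c)$. So $\E[\pi_{\cC_i}(Q+Q')-\pi_{\cC_i}(Q)]\le e_i$. Four applications of Markov's inequality show that, with probability at least $3/4$,
\begin{equation}\label{eq:typical}
K\|Q'-Q\|_{\cC_i}\le Re_i/J,\qquad \pi_{\cC_i}(Q+Q')\le16(j+1)e_i,\qquad i=1,2 .
\end{equation}

Let $\beta(Q')$ be the average over $x\in T'$ of $\PP(yS_{Q',x}\le0\mid Q')$. The measure $\nu$ is uniform on $T'$ with total mass $e_1/2$ there, and a tie is an error with probability $1/2$. So the expected regret is at least $(e_1/4)\,\E\beta(Q')$, which gives $\E\beta(Q')\le1/256$. Thus $\beta(Q')\le1/64$ with probability at least $3/4$. Fix a data set $Q'$ that satisfies this and \eqref{eq:typical}. For at least $\#T/4$ points $x\in T'$,
\begin{equation}\label{eq:after}
\PP(yS_{Q',x}<a+\tau)\le\PP(yS_{Q',x}\le0)\le1/32 .
\end{equation}
When $j=0$, the first inequality uses $S_{Q',x}\in k^{-1}\mathbb{Z}$.

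\textit{Step 3: doubling.} By (b) and \eqref{eq:typical}, $\|Q\|+K\|Q'-Q\|\le Re_2=1/s$. By \eqref{eq:before} and \eqref{eq:after}, Proposition \ref{prop:double} assigns to each of these points one of the $2(K+1)$ data sets in \eqref{eq:lines}. Discard the points that occur in $Q'$. At least $\#T/8$ remain, and they lie in at most $n_++n_-+1$ intervals that contain no point of $Q'$. So there is a set $\widetilde T$ of at least $\#T/\Lambda$ points that share both the interval and the data set $\widetilde Q$.

The pair $(\widetilde Q,\widetilde T)$ satisfies (c) for $j+1$. We have $\widetilde Q\le Q+K|Q'-Q|$, so $\widetilde Q$ vanishes wherever $Q+Q'$ does, and (a) follows. Passing from $T$ to $\widetilde T$ only shrinks $\cC_1$, so (b) follows from \eqref{eq:typical}. This completes the induction.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:errlit}}

\begin{proof}[Proof of Lemma \ref{lem:free}]
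Let $N_0$ be the largest number of thresholds in $\cH$, and put $t=2N_0+1$. Let $x_1,\ldots,x_q$ be the terms of a free sequence that lie in a given thin part, in their order. For each $i<q$ we have $C_A(\{x_1,\ldots,x_i\})=A[g_i]$ for some $g_i\in\cH$. This set contains $x_1,\ldots,x_i$, and by freeness it contains no later term. So $g_i(x_j)=\sigma_A(g_i)$ exactly when $j>i$.

At least $(q-1)/2$ indices $i$ have the same sign $\sigma_A(g_i)$. If this sign is $+1$, the corresponding $g_i$ and $x_{i+1}$ form thresholds. If it is $-1$, the corresponding $g_i$ and $x_i$ do so in reverse order. Hence $(q-1)/2\le N_0$.
\end{proof}

\subsubsection{Proofs Related to the Readers}

\begin{proof}[Proof of Proposition \ref{prop:reader}(i)]
Let
\[
R_A=\E\Bigl[\eins\{(X_1,\ldots,X_L)\text{ is free in }A\}\,\frac1L\sum_{i=1}^LY_i\Bigr].
\]
If $X_i\in A\setminus A[h]$, then $\sigma_A(h)\,\E[Y_i\mid X_i]\ge\gamma$. By Lemma \ref{lem:free}, this holds for all but $t$ terms of a free sequence. Since $\mu\ge\nu$, we get $\sigma_A(h)R_A\ge(\gamma-2t/L)\,U(A)\ge\gamma U(A)/2$. This implies \eqref{eq:reader}.
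\end{proof}

Without a margin, the $t$ exceptional terms may carry almost all of the signal, and averaging the labels fails. Instead we determine the values of $h$ along a free sequence one at a time. In the rest of this subsection, $d=\Ldim(\cH)$, $l=2t+1$ and $L=t2^l+1$, and constants depend only on $\cH$. We first need a way to guess $h$ from unlabeled points.

\begin{lemma}\label{lem:guess}
There is a random function $\bg:\cX\to\{-1,+1\}$, computed from $d$ independent points with law $\mu$ and independent coins, such that
\[
\PP\bigl(\mu(\bg\ne yh)\le\alpha\bigr)\ge\alpha^{C_3}
\]
for all $h\in\cH$, $y\in\{-1,+1\}$ and $0<\alpha\le1/2$.
\end{lemma}

\begin{proof}
Choose $j$ uniformly in $\{0,\ldots,d\}$. Feed $j$ independent points with uniformly random labels to the predictor of Lemma \ref{lem:known}(ii), extended arbitrarily to unrealizable sequences. Let $\bg$ be its next prediction rule, multiplied by a uniform sign.

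Let $p_j$ be the probability that the predictor errs on each of $j$ independent points labeled by $h$. Then $p_0=1$ and $p_{d+1}=0$. For the largest $j$ with $p_j\ge(\alpha/2)^j$, we have $j\le d$ and $p_{j+1}/p_j\le\alpha/2$. This ratio is the mean error of the next rule, given $j$ mistakes. So, given $j$ mistakes, the error is at most $\alpha$ with probability at least $1/2$. Counting also the choices of $j$, of the labels and of the sign, the required probability is at least $(\alpha/4)^d/(4(d+1))$.
\end{proof}

\begin{lemma}\label{lem:twosided}
For $0<v\le1/4$ there are a number $\delta\in[\exp(-\log^C(1/v)),1]$ and functionals $T_A$ of order at most $\log^C(1/v)$ such that $\sigma_A(h)T_A\ge\delta$ whenever $P\in\cP_0$ and $U(A)\ge v$.
\end{lemma}

\begin{proof}
The definitions below make sense for every $P$ and $A$. The inequalities are proved under the assumption $U(A)\ge v$.

For a sequence $z$ of length $j<l$, put $A(z)=A\setminus\cl_A(z)$. The removed set is a union of at most $2^l$ thin parts. By Lemma \ref{lem:free}, every free sequence of length $L$ has a term in $A(z)$. Hence
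\begin{equation}\label{eq:rest}
\nu(A(z))\ge U(A)/L\ge v/L .
\end{equation}

Let $z$ be free in $A$ with length $j\le l$. Call a word $w\in\{-1,+1\}^{l-j}$ \textit{feasible for $z$} if $z$ extends to a free sequence of length $l$ on whose new terms $h$ takes the values $w$. Put $\omega=2^{-l-2}$. By downward induction on $j$, we define functionals $V_w(z)\in[0,1]$ and numbers $\delta_j\in(0,1]$, the latter independent of $P$, $A$ and $z$, such that
\begin{equation}\label{eq:inv}
V(z):=\sum_wV_w(z)\ge\delta_j,
\qquad
\sum_{w\text{ infeasible for }z}V_w(z)\le\omega V(z).
\end{equation}
For $j=l$, the only word is the empty one, which is feasible. We give it the value $1=\delta_l$.

\textit{Definition of level $j<l$.} Put $\alpha=\omega\delta_{j+1}v/L$, $\pi=\alpha^{C_3}$ and $I=\lceil\log_2(1/\alpha)\rceil$. Let $p$ be the least integer with $4^p\ge2^{l+1}/(\omega\pi)$, and define
\[
\psi(a)=\Bigl(a\prod_{i=0}^I\frac{a+2^{-i}}2\Bigr)^{2p}.
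\]
This polynomial is nonnegative, and its coefficients are nonnegative with sum $\psi(1)\le1$. Moreover,
\begin{equation}\label{eq:psi}
\psi(a')\le4^{-p}\psi(a)\ \text{ if }|a'|\le a/2,
\qquad
\psi(-a)\le9^{-p}\psi(a)\ \text{ if }\alpha\le a\le1 .
\end{equation}
The first bound comes from the factor $a^{2p}$. For the second, some $i\le I$ has $2^{-i}\le a\le2^{1-i}$, and then $|2^{-i}-a|\le(2^{-i}+a)/3$. For $y\in\{-1,+1\}$ and a word $w$ of length $l-j-1$, set
\[
a_w(g)=\int_{A(z)\cap\{g=+1\}}V_w(z,x)\,dm(x),
\qquad
V_{(y,w)}(z)=\E\,\psi\bigl(y\,a_w(\bg)\bigr).
\]

\textit{First part of \eqref{eq:inv}.} Let $\zeta=\omega\int_{A(z)}V(z,x)\,d\nu(x)$. By \eqref{eq:rest} and induction, $\zeta\ge\alpha$. There are at most $2^l$ pairs $(y,w)$, so one of them has
\[
\int_{A(z)\cap\{h=y\}}V_w(z,x)\,d\nu(x)\ge2^{-l}\zeta/\omega=4\zeta .
\]
The left-hand side equals $y\,a_w(yh)$. If $\mu(\bg\ne yh)\le\alpha$, then $y\,a_w(\bg)\ge4\zeta-\alpha\ge2\zeta$. By Lemma \ref{lem:guess},
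\begin{equation}\label{eq:complete}
V(z)\ge\pi\,\psi(2\zeta)\ge\pi\,\psi(\alpha)=:\delta_j .
\end{equation}

\textit{Second part of \eqref{eq:inv}.} Let $(y,w)$ be infeasible for $z$. Then $w$ is infeasible for $(z,x)$ whenever $x\in A(z)$ and $h(x)=y$, so $V_w(z,x)\le\omega V(z,x)$ for these $x$. At the other points of $A(z)$ we have $y\,m\le0$. Therefore $y\,a_w(g)\le\zeta$ for every $g$.

If $|a_w(g)|\le\zeta$, then \eqref{eq:psi} and \eqref{eq:complete} give $\psi(y\,a_w(g))\le4^{-p}V(z)/\pi$. Otherwise $y\,a_w(g)<-\alpha$, and \eqref{eq:psi} gives $\psi(y\,a_w(g))\le9^{-p}\psi(-y\,a_w(g))$. Taking expectations,
\[
V_{(y,w)}(z)\le4^{-p}V(z)/\pi+9^{-p}V_{(-y,w)}(z)\le2^{-l}\omega V(z).
\]
Summing over at most $2^l$ infeasible words completes the induction.

\textit{Conclusion.} Let $\mathrm{maj}(w)$ be the majority sign of $w\in\{-1,+1\}^l$, and put $T_A=2^{-l}\sum_w\mathrm{maj}(w)V_w(\emptyset)$. By Lemma \ref{lem:free}, every feasible word has majority $\sigma_A(h)$. So $\sigma_A(h)T_A\ge2^{-l}(1-2\omega)\delta_0=:\delta$.

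At level $j$, both $p$ and $I$ are $O(\log(1/\alpha))$. Hence $\log(1/\delta_j)=O(\log^3(1/\alpha))$. If level $j+1$ has order $\ell$, then level $j$ has order $d+2p(I+2)(\ell+1)$. There are $l=O(1)$ levels, so the order of $T_A$ and $\log(1/\delta)$ are at most $\log^C(1/v)$.
\end{proof}

The functional $T_A$ may have the wrong sign when $U(A)<v$. We multiply it by a factor that is negligible in that case.

\begin{proof}[Proof of Proposition \ref{prop:reader}(ii)]
Define the following functional of order $d+2L$:
\[
M_A=\E\Bigl[\Bigl(\int\eins\{z\text{ is free in }A\}\prod_{i=1}^L\bg(z_i)\,dm^L(z)\Bigr)^2\Bigr].
\]
Clearly $0\le M_A\le U(A)^2$. If $U(A)\ge u$ and $\mu(\bg\ne h)\le u/(4L)$, the integral is at least $U(A)-2L\cdot u/(4L)\ge u/2$. By Lemma \ref{lem:guess}, there is a constant $C_4\ge1$ such that $U(A)\ge u$ implies $M_A\ge v:=u^{C_4}$.

Take $T_A$ and $\delta$ from Lemma \ref{lem:twosided} for this $v$, and put
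\[
q=\lceil\log_2(1/\delta)\rceil+2,\qquad R_A=M_A^q\,T_A,\qquad \lambda=v^q\delta .
\]
If $U(A)\ge u$, then $\sigma_A(h)R_A\ge\lambda$. If $v\le U(A)<u$, then $\sigma_A(h)R_A\ge0$. If $U(A)<v$, then $|R_A|\le v^{2q}\le v^q\delta u^2=\lambda u^2$. This proves \eqref{eq:reader}. The bounds on the order and the strength follow from Lemma \ref{lem:twosided}.
\end{proof}

\subsubsection{Proofs Related to the Approximation Error}

\begin{proof}[Proof of Proposition \ref{prop:assemble}]
The sequence $\tau_j$ decreases, so the coefficients of $F$ add up to at most one. The set $\bA_j$ is computed from $Lj$ points. This gives the order. Define
\[
q_j(x)=\PP\bigl(x\in\bA_j,\ U(\bA_j)\ge u_j\bigr),
\qquad
b_j(x)=\PP\bigl(x\in\bA_j[h]\bigr).
\]
Let $i(x)$ be the largest $i\in\{0,\ldots,r\}$ with $b_i(x)\ge\tau_i$, or $-1$ if there is none. Call $x$ \textit{good} if $q_j(x)\ge u_j$ for some $j>i(x)$.

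\textit{Step 1: $F$ has the right sign at good points.} Put $F_j(x)=\tau_j^{-1}h(x)\,\E[\eins\{x\in\bA_j\}R^j_{\bA_j}]$. We have $h=\sigma_A(h)$ on $A\setminus A[h]$, and $|R^j_A|\le1$. With \eqref{eq:reader}, this gives
\[
F_j(x)\ge\frac{q_j(x)}{u_j^2}-1-\frac{2b_j(x)}{\tau_j},
\qquad
F_j(x)\ge-\frac1{\tau_j}.
\]
Let $j>i(x)$ satisfy $q_j(x)\ge u_j$. Then $F_j(x)\ge1/u_j-3$. Every other level above $i(x)$ contributes at least $-3$. Every level up to $i(x)$ contributes at least $-1/\tau_{j-1}$. Since $\tau_{j-1}\le1/4$, the sum over all levels is at least $\tau_{j-1}^{-\kappa}-(r+1)/\tau_{j-1}$. This is at least one if $4^{\kappa-1}\ge r+2$. Hence $h(x)F(x)\ge\tau_r/(r+1)$.

\textit{Step 2: mass that yields no free sequences passes to the children.} Let $E\subset A$, and let $\bA'$ be a random child of $A$. A sequence $z\in E^L$ that is not free has $z_j\in C_A(\{z_i:i\in I\})$ for some $j$ and some $I\subset[j-1]$. By a union bound and $\nu\le\mu$, these sequences have $\nu^L$-measure at most $L2^L\,\E\,\nu(E\cap\bA')$. Multiplying by $\nu(E)\le1$, we get
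\begin{equation}\label{eq:descent}
\nu(E)^{L+1}\le\nu(E)\,\nu^L\{z\in E^L:z\text{ is free in }A\}+L2^L\,\E\,\nu(E\cap\bA').
\end{equation}

\textit{Step 3: most points are good.} Fix $i\in\{-1,\ldots,r\}$, and let $E_i$ be the set of points with $i(x)=i$ that are not good. Suppose that $\nu(E_i)>\eps$. Put $\theta=\tau_i\le\eps$ and $a_j=\E\,\nu(E_i\cap\bA_j)$. We claim that
\begin{equation}\label{eq:start}
L2^La_{i+1}\ge\theta^{2(L+1)}.
\end{equation}
For $i=-1$ this holds because $a_0=\nu(E_{-1})>\theta$. For $i\ge0$, apply \eqref{eq:descent} with $A=\bA_i$ and $E=E_i\cap\bA_i[h]$. Since $L>t$, the first term on the right vanishes by Lemma \ref{lem:free}. Also $\E\,\nu(E)=\int_{E_i}b_i\,d\nu\ge\theta^2$. Jensen's inequality gives \eqref{eq:start}.

For $i<j\le r$, apply \eqref{eq:descent} with $A=\bA_j$ and $E=E_i\cap\bA_j$. On $E_i$ we have $q_j<u_j$, and $u_j\le\theta^\kappa$. Therefore
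\[
\E\bigl[\nu(E_i\cap\bA_j)\,U(\bA_j)\bigr]\le u_j+\int_{E_i}q_j\,d\nu\le2\theta^\kappa .
\]
Jensen's inequality now gives $a_j^{L+1}\le2\theta^\kappa+L2^La_{j+1}$. Starting from $a_{r+1}=0$, we obtain
\[
a_{i+1}\le C(L,r)\,\theta^{\kappa/(L+1)^{r+1}}.
\]
As $\theta\le1/4$, this contradicts \eqref{eq:start} once $\kappa$ is large in terms of $L$ and $r$. So $\nu(E_i)\le\eps$ for each of the $r+2$ values of $i$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:little} and \ref{thm:tri}}

\begin{proof}[Proof of Theorem \ref{thm:little}]
Apply Proposition \ref{prop:assemble} with $\eps/(2r+4)$ in place of $\eps$. Let $\ell$ be the order of $F$ and let $\lambda=\tau_r/(r+1)$. By Proposition \ref{prop:reduce}, the regret is at most $\eps$ if $s\ge\ell$ and $\min\{B,n\}\ge96\,\ell/(\lambda^2\eps)$.

With the readers of Proposition \ref{prop:reader}(i), we have $\ell=(r+1)\lceil4t/\gamma\rceil=:s_0$ and $\tau_j=\gamma\tau_{j-1}^{3\kappa}/2$. So $1/\lambda$ is polynomial in $1/\eps$, which proves (i). With the readers of Proposition \ref{prop:reader}(ii), both $\ell_j$ and $\log(1/\tau_j)$ are polynomial in $\log(1/\tau_{j-1})$. There are $r+1$ levels, so $\ell$ and $\log(1/\lambda)$ are polynomial in $\log(1/\eps)$. This proves (ii).
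\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tri}]
The first case is Theorem \ref{thm:little}. In the second case, Theorems \ref{thm:vc} and \ref{thm:lower} give, for small $\eps$,
\[
c'\,\eps^{-1}\log^{-14a}(1/\eps)\le s^*(\eps)\le\bigl\lceil\eps^{-1}\exp\bigl(2C\sqrt{\log(1/\eps)}\bigr)\bigr\rceil .
\]
In the third case, split $2N$ shattered points into two random halves, and let $P_+$ and $P_-$ be uniform on the halves. Every such problem lies in $\cP_\gamma$. For fixed $n_\pm$ and $N\to\infty$, almost all points are unseen, and their labels have posterior probability tending to $1/2$. Hence $\fM_\gamma(s,B,k)\ge1/2$ for all parameters.
\end{proof}

\section{Conclusion}

We have determined, for every hypothesis class and every margin exponent, the exponent of the smallest bag size with which under-bagging can reach a given AM regret. In any VC model, additional rounds can absorb the cost of label noise. They can also replace the examples needed to locate the decision boundary exactly when the Littlestone dimension is finite. For linear classifiers, trees with numerical splits and neural networks, bags of size $\eps^{-1+o(1)}$ are necessary and sufficient.

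Our results concern two classes, a model that contains the Bayes classifier, and rounds that share neither a fitted state nor a random seed. Removing these restrictions remains open, as does finding the least number of rounds and samples needed at the optimal bag size.

\end{document}
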